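# Optimal Active Sequential Two-Sample Testing from a Finite Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

In active two-sample testing, an analyst sees $N$ unlabeled features and may buy the group labels of $n$ of them, one at a time. Li et al. (2024) gave an anytime-valid test for this problem. They identified the largest mutual information that querying can create from an unlimited pool, and derived an approximate lower bound on the testing power. We determine what the best possible test achieves.

For every distribution and every pool size, the optimal evidence per label is a constrained mutual information $I_{n/N}$. One explicit query scheme attains it without knowing the distribution or the budget, and every test that asks for more has vanishing power. When a fixed fraction of the pool is labeled and the posterior is regular, we also find the optimal power itself, up to $o(1)$. If the posterior has Hölder smoothness $\beta>d/2$ in dimension $d$, our test is asymptotically as powerful as the best test that knows the distribution. If $\beta\le d/2$, no test has this property.

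## 1 Introduction

Deciding whether two samples share a distribution amounts to deciding whether a feature $S$ is independent of a binary group label $Z$. When features are cheap and labels are expensive, an analyst can gather a pool of features first and then choose which ones to label.

Li et al. (2024) proposed a sequential test for this setting and showed that its statistic $W_n$ is an anytime-valid $p$-value under every query scheme. They gave two results on its power. Their Theorem 5.4 states that $n^{-1}\log W_n\to-I^*$ for a suitable scheme whose queries concentrate on the extremes of the posterior, where $I^*$ is the largest mutual information (MI) over all feature distributions. Their Theorem 5.10 considers a frozen classifier, known class priors, and sampling from one cell $A$ of a partition. It bounds the power from below, approximately, by

$$
\Phi\left(\frac{n\big(\max_A I(S;Z\mid A)-2\sqrt{\epsilon_1}-\sqrt{\epsilon_2}\big)-\log(1/\alpha)}{\sqrt n\,(\sigma+\sqrt{\epsilon_1})}\right). \tag{1}
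$$

Here $\Phi$ is the standard normal distribution function, $\epsilon_1,\epsilon_2$ are classifier errors, and $\sigma^2$ is a variance bound.

These results leave three gaps. A finite pool runs out of extreme features, so $I^*$ may be unattainable. The cost of learning the posterior is not determined. Finally, nothing excludes a better test of a different form. We address all three.

- **The optimal rate, without assumptions.** We introduce the *balanced bimodal query*. For every distribution, it attains the rate $I_{n/N}$ uniformly over pool sizes and budgets, and no valid test exceeds this rate (Theorem 5.2). The value $I^*$ is the limiting case $n/N\to0$. Both directions have explicit finite-sample versions (Theorem 5.3).
- **The optimal power.** Suppose $n=\lfloor\rho N\rfloor$ and the posterior is regular. No test has power above
$$
\Phi\left(\frac{nI_\rho-\log(1/\alpha)}{\sqrt{nV_\rho}}\right)+o(1),
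$$
where $V_\rho$ is explicit. One anytime-valid test attains this value for every smoothness $\beta>d/2$, with all labels used for learning charged to the budget (Theorem 5.6 and Corollary 5.7).
- **The cost of learning.** For $\beta\le d/2$, the worst-case loss of evidence from not knowing the posterior is $N^{d/(2\beta+d)}$, up to logarithmic factors. In particular, the threshold $d/2$ is exact (Theorem 5.8).

## 2 Related Works

Lhéritier and Cazals (2018) built sequential two-sample tests from probabilistic classifiers. When every observation is labeled, Ramdas (2026) attains the optimal growth rate for all pairs of distributions. This corresponds to our endpoint $n=N$, and we use the same device of refining partitions to remove assumptions. Li et al. (2022) introduced the bimodal query, and Li et al. (2024) combined it with the statistic that we use. We know of no earlier converse for their problem.

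Optimal adaptive testing goes back to Chernoff (1959); see also Naghshvar and Javidi (2013). Sandoval et al. (2026) obtain optimal rejection times for a global null over several data sources. Zhou et al. (2026) obtain first-order optimal labeling designs for testing a mean, drawing from a pool with replacement. In these works an informative experiment can be repeated indefinitely, whereas ours are used up. Normal approximations to optimal power go back to Strassen (1962). Deep and Agrawal (2026) prove a central limit theorem for the stopping time of a passive test of a mean.

Our benchmark is an optimal design with bounded density. The threshold structure of such designs is classical (Fedorov, 1989; Pronzato and Wang, 2021), as is their greedy construction in the unconstrained case (Wynn, 1970).

Gaucher (2020) studies bandits in which each member of a pool can be chosen once, with an additive reward. We borrow optimistic selection and the margin-based counting of wasted queries from that literature. Our objective is not additive, since the value of a label depends on which other labels are bought. Hu et al. (2022) use local polynomials in smooth bandits, and exploit the fact that samples from the optimal region inform estimates at its boundary. We use that idea too, together with the confidence bounds of Abbasi-Yadkori et al. (2011). Our last theorem uses the second-moment calculation for random bumps (Ingster and Suslina, 2003).

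## 3 Problem Statement and Preliminaries

### 3.1 Notations

Let $(S_i,Z_i)_{i\le N}$ be i.i.d. copies of $(S,Z)\in\mathbb R^d\times\{0,1\}$. Write $\eta(s)=P(Z=1\mid S=s)$ and $\eta_i=\eta(S_i)$. Inside expectations, $\eta$ means $\eta(S)$. The null $H_0$ says that $\eta(S)$ is almost surely constant, and $H_1$ is its negation.

Logarithms are natural. Let $P_x(z)=x^z(1-x)^{1-z}$, let $H(x)$ be the entropy of $P_x$, and let

$$
D(x,\theta)=H(\theta)+H'(\theta)(x-\theta)-H(x) \tag{2}
$$

be the Kullback–Leibler divergence of $P_x$ from $P_\theta$. Put $\omega(u)=u\log(e/u)$ on $[0,1]$ and $\omega(u)=1$ for $u>1$. This function is concave and nondecreasing, and

$$
|H(x)-H(y)|\le H(|x-y|)\le\omega(|x-y|). \tag{3}
$$

For $0\le a<b\le1$, the *balance point* $\theta^\circ(a,b)\in(a,b)$ is defined by

$$
H'(\theta^\circ)=\frac{H(b)-H(a)}{b-a}.
$$

It is continuous and nondecreasing in each argument, because $H$ is strictly concave. By (2), $D(a,\theta^\circ)=D(b,\theta^\circ)$. This common value is the height of $H$ above its chord at $\theta^\circ$, so it is at most $\log2$.

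### 3.2 The problem

> **Active testing from a finite pool.** The analyst observes $S_1,\dots,S_N$. At step $t$ she chooses an unqueried index $i_t$, using the pool, the earlier labels and possibly independent randomness. She then observes $Z_{i_t}$. A *level-$\alpha$ test with budget $n\le N$* makes at most $n$ queries and rejects with probability at most $\alpha$ under every null distribution. Its *power* is its rejection probability under the given alternative.

We write $A_t=\{i_1,\dots,i_t\}$. For the analysis, we let every scheme continue querying after it rejects. Given the past, $Z_{i_t}$ has law $P_{\eta_{i_t}}$. A test may be tailored to the true alternative, so bounds that hold for every test also cover an analyst who knows the distribution.

### 3.3 The information available in a pool

Labeling a fraction $\rho\in(0,1]$ of the pool can multiply the feature density by at most $1/\rho$. Accordingly, a *design* is a function $g(S)$ with $0\le g\le1/\rho$ and $\mathbb Eg=1$. Define

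$$
I(g)=H(\mathbb E[g\eta])-\mathbb E[gH(\eta)],\qquad I_\rho=\sup_g I(g),
$$

$$
\Psi(\theta,\lambda)=\lambda+\rho^{-1}\mathbb E\,(D(\eta,\theta)-\lambda)_+ .
$$

**Proposition 3.1.** *Under $H_1$ there are an optimal design $g_\rho$, a number $\lambda_\rho\ge0$, and thresholds $a_\rho\le\theta_\rho\le b_\rho$ such that*

$$
\theta_\rho=\mathbb E[g_\rho\eta]\in(0,1),\qquad D(a_\rho,\theta_\rho)=D(b_\rho,\theta_\rho)=\lambda_\rho .
$$

*The design equals $1/\rho$ where $\eta\notin[a_\rho,b_\rho]$ and $0$ where $\eta\in(a_\rho,b_\rho)$. Moreover, for all $\theta\in(0,1)$ and $\lambda\ge0$,*

$$
\Psi(\theta,\lambda)\ge I_\rho+D(\theta_\rho,\theta),\qquad \Psi(\theta_\rho,\lambda_\rho)=I_\rho . \tag{4}
$$

The function $I_\rho$ is nonincreasing, with $I_1=I(S;Z)$. Its limit $I_0$ at zero is the $I^*$ of Li et al. (2024), with the extremes of $\eta$ read as essential extremes (Appendix A). The difference can be large. If $\eta(S)$ is uniform on $[0,1]$, then $I_1\approx0.193$, $I_{1/2}\approx0.344$ and $I_0\approx0.693$.

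A cell $A$ large enough to supply the budget, meaning $P(A)\ge\rho$, gives the design $\mathbf 1_A/P(A)$. Hence $I_\rho\ge I(S;Z\mid A)$ for every such cell in (1).

## 4 The Sequential Testing Statistic

We keep the statistic of Li et al. (2024). Let $q_t\in(0,1)$ be a prediction of $Z_{i_t}$ made before it is revealed, and let $\hat\theta_n$ be the mean of the first $n$ labels. Set

$$
W_n=\prod_{t=1}^n\frac{P_{\hat\theta_n}(Z_{i_t})}{P_{q_t}(Z_{i_t})},\qquad \overline W_n=\frac1n\log W_n . \tag{5}
$$

Our predictions come from an *interval predictor*. This is any rule that, before each query, issues an open interval for the posterior of each unqueried point. We use two such rules.

**Partition predictor.** Fix a partition $\mathcal P$ with $K$ cells and $\delta\in(0,1]$. For a point whose cell has received $j\ge1$ labels, issue their mean plus or minus $\sqrt{\log(2Kj^2/\delta)/(2j)}$. If $j=0$, issue $\mathbb R$.

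**Local polynomial predictor.** Split $[0,1]^d$ into cubic cells of side $h$, and fix a degree $p$. For a cell $R$ with center $s_R$, let $R^+$ be the set of points of $[0,1]^d$ within sup-distance $h$ of $R$. Let $\phi(s)$ be the vector of monomials of degree at most $p$ in $(s-s_R)/h$. With sums over the already queried points of $R^+$, put $G=\mathrm{Id}+\sum_j\phi(S_j)\phi(S_j)^\top$. For $s\in R$, issue

$$
\phi(s)^\top G^{-1}\sum_j\phi(S_j)Z_j\ \pm\ (\log N)\,\|\phi(s)\|_{G^{-1}},
$$

where $\|v\|_{G^{-1}}^2=v^\top G^{-1}v$.

## 5 Optimal Active Sequential Two-Sample Testing

### 5.1 The balanced bimodal query

The algorithm of Li et al. (2024) chooses between the two extremes by a fair coin. This loses information even in an unlimited pool. If $\eta$ takes the values $0$ and $1/2$, a fair coin gives MI $0.216$, while $I_0=\log(5/4)\approx0.223$. In a finite pool, the best proportion also changes as the extremes are used up. Our scheme follows this proportion by comparing a running mean with the current balance point.

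> **Algorithm 1.** Start with $[L_i,U_i]=[0,1]$ for all $i$, and $X_0=0$. For $t=1,2,\dots$:
>
> 1. For each unqueried $i$, replace $[L_i,U_i]$ by the closure of its intersection with the newly issued interval. If that intersection is empty, make no change.
> 2. Let $a_t=\min_iL_i$ and $b_t=\max_iU_i$, over unqueried $i$.
> 3. If $X_{t-1}\le(t-1)\theta^\circ(a_t,b_t)$, make a *high* query: choose $i_t$ with $U_{i_t}=b_t$ and set $x_t=b_t$. Otherwise make a *low* query: choose $i_t$ with $L_{i_t}=a_t$ and set $x_t=a_t$. Break ties by the smallest index.
> 4. Set $X_t=X_{t-1}+x_t$, $q_t=(L_{i_t}+U_{i_t})/2$ and $r_t=U_{i_t}-L_{i_t}$.
> 5. Observe $Z_{i_t}$. Reject $H_0$ if $W_t\le\alpha$.

The intervals always have positive length, so $a_t<b_t$ and $q_t\in(0,1)$. The order of the queries does not depend on the budget.

### 5.2 The test is anytime-valid

**Theorem 5.1** (Li et al., 2024). *Under $H_0$, for every query scheme and predictor, $P(\exists n\le N:W_n\le\alpha)\le\alpha$.*

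Indeed, if $\eta\equiv\theta$, then $1/W_n$ is at most the nonnegative supermartingale $\prod_{t\le n}P_{q_t}(Z_{i_t})/P_\theta(Z_{i_t})$, and Ville's inequality applies. The intervals need not be correct for this.

### 5.3 Asymptotic properties

For $k\ge1$, partition $\mathbb R^d$ into the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and one remaining cell. Let $\mathcal P_m$ be the finest of these partitions with at most $\sqrt m$ cells, or the trivial partition if there is none. *Algorithm 1 at resolution $m$* uses the partition predictor with $\mathcal P_m$ and $\delta=1/m$.

**Theorem 5.2.** *Fix any distribution in $H_1$ and any $\varepsilon>0$. Algorithm 1 at resolution $m$ satisfies*

$$
\lim_{m\to\infty}\ \sup_{N\ge n\ge m}P\big(|\overline W_n+I_{n/N}|>\varepsilon\big)=0 .
$$

*Moreover, let $\alpha\to0$, with $n\le N$ depending on $\alpha$ in any way.*

*(a) If $\log(1/\alpha)\le n(I_{n/N}-\varepsilon)$, the power of Algorithm 1 at resolution $\lceil\log(1/\alpha)\rceil$ with budget $n$ tends to one.*

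*(b) If $\log(1/\alpha)\ge n(I_{n/N}+\varepsilon)$, the power of every level-$\alpha$ test with budget $n$ tends to zero.*

No density, smoothness or classifier consistency is assumed. Taking $n/N\to0$ gives the limit $-I^*$ of Li et al. (2024) for an explicit scheme, and shows that no other test improves on it.

### 5.4 Finite-sample analysis

Let $\mathcal C_n$ be the event that every interval issued in the first $n$ steps contains the corresponding $\eta_i$. Put $\bar r_n=n^{-1}\sum_{t\le n}r_t$. Let $I_\rho^{\mathcal P}$ be $I_\rho$ computed with the cell averages $\eta_{\mathcal P}=\mathbb E[\eta\mid\mathcal P]$ in place of $\eta$.

**Theorem 5.3.** *Let $1\le n\le N$, $\rho=n/N$ and $0<u\le1/2$.*

*(a) For every distribution and interval predictor, Algorithm 1 satisfies*

$$
-\overline W_n\ge I_\rho-5\omega(\bar r_n)-13\omega(u)-1/n
$$

*on $\mathcal C_n$, outside an event of probability at most $10e^{-nu^2}$.*

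*(b) For the partition predictor, put $r=K/n+\sqrt{8K\log(2Kn^2/\delta)/n}$. With probability at least $1-2\delta-10e^{-nu^2}$,*

$$
-\overline W_n\ge I^{\mathcal P}_\rho-5\omega(r)-13\omega(u)-1/n .
$$

*This probability bounds the power from below whenever the right side is at least $n^{-1}\log(1/\alpha)$.*

*(c) Under $H_1$, if $x=\log(1/\alpha)-nI_\rho>0$, every level-$\alpha$ test with budget $n$ has power at most*

$$
e^{-x/2}+\frac{144\,n\log^2(2/I_1)}{x^2}.
$$

These bounds involve no normal approximation, and their error terms do not depend on the pool size.

### 5.5 The optimal testing power

We now resolve the transition between the two cases of Theorem 5.2. Fix $\rho\in(0,1)$, $\beta>0$ and a small $\kappa>0$, and consider alternatives with the following two properties. All cubes are axis-parallel.

**Assumption 5.4 (Smoothness).** $S$ has a density on $[0,1]^d$ with values in $[\kappa,1/\kappa]$, and $\kappa\le\eta\le1-\kappa$. With $k=\lceil\beta\rceil-1$, the partial derivatives of $\eta$ up to order $k$ are bounded by $1/\kappa$. Those of order $k$ are $(\beta-k)$-Hölder with constant $1/\kappa$.

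**Assumption 5.5 (Regular thresholds).** Within distance $\kappa$ of $a_\rho$ and of $b_\rho$, the law of $\eta(S)$ has a density bounded by $1/\kappa$. If $\beta>1$, we also require a growth condition. Whenever $|\eta(s)-b_\rho|\le\kappa$ and $0<u\le\kappa$, some cube of side $\kappa u$ in $[0,1]^d$ lies within sup-distance $u$ of $s$ and has $\eta\ge\eta(s)+\kappa u$ throughout. The same holds near $a_\rho$, with $\eta\le\eta(s)-\kappa u$.

For example, Assumption 5.5 holds for small $\kappa$ if $\eta$ is $C^1$ and both thresholds are regular values of $\eta$ and of its restriction to every face of the cube.

Let $n=\rho N+O(\sqrt N)$ and $\ell(S,Z)=\log\big(P_{\eta(S)}(Z)/P_{\theta_\rho}(Z)\big)$. Write $\mathrm{Var}_{g_\rho}$ for the variance when the feature law is reweighted by $g_\rho$. Define

$$
V_\rho=\mathrm{Var}_{g_\rho}(\ell)+(1-\rho)(I_\rho-\lambda_\rho)^2,\qquad M_n=\rho NI_\rho+\lambda_\rho(n-\rho N),
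$$

$$
\Pi(x)=\Phi\left(\frac{M_n-x-\log(1/\alpha)}{\sqrt{nV_\rho}}\right).
$$

The first term of $V_\rho$ is the relative entropy variance of the optimal design. The second reflects the random number of informative features in the pool. For $n=\lfloor\rho N\rfloor$ we have $M_n=nI_\rho+O(1)$.

Below, $N\to\infty$. The $o(1)$ terms are uniform over $\alpha$, over tests, and over distributions satisfying the two assumptions.

**Theorem 5.6.** *Suppose Assumptions 5.4 and 5.5 hold.*

*(a) Every level-$\alpha$ test with budget $n$ has power at most $\Pi(0)+o(1)$.*

*(b) Run Algorithm 1 with the local polynomial predictor, with fixed $p\ge\lceil\beta\rceil-1$, $Nh^{2\beta+d}\le1$ and $Nh^d\ge\log^5N$. Its power with budget $n$ is at least $\Pi(h^{-d}\log^5N)-o(1)$.*

**Corollary 5.7.** *Take $p=\lfloor d/2\rfloor$ and $1/h=\lceil(\sqrt N/\log^6N)^{1/d}\rceil$. This test does not depend on $\beta$, $\kappa$, $\rho$ or $n$. Whenever the assumptions hold with $\beta>d/2$, its power is $\Pi(0)+o(1)$, which is optimal. If also $\log(1/\alpha)=\rho NI_\rho$, then for a fixed distribution the number $\tau$ of labels used before rejection satisfies*

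$$
\frac{\tau-\rho N}{\sqrt N}\ \Rightarrow\ \mathcal N\big(0,\ \rho V_\rho/\lambda_\rho^2\big),
$$

*and no level-$\alpha$ test has an asymptotically larger probability of rejecting by time $\rho N+x\sqrt N$, for any $x$.*

Thus the classifier errors in (1) disappear, its information and variance are replaced by the optimal ones, and the inequality becomes an asymptotic equality. The smoothness requirement cannot be relaxed.

**Theorem 5.8.** *Fix $d,\beta,\rho$ and a sufficiently small $\kappa$. There is $c>0$ such that, for all large $N$, some finite family of alternatives has the following properties. Its members have uniform features, satisfy Assumptions 5.4 and 5.5, and share the same function $\Pi$. Every level-$\alpha$ test with budget $n$ has power at most*

$$
\Pi\big(cN^{d/(2\beta+d)}\big)+o(1)
$$

*against at least one member.*

For this family, take $\log(1/\alpha)=M_n$, so that $\Pi(0)=1/2$. The worst-case power of every test stays bounded away from $1/2$ from below if $\beta=d/2$, and tends to zero if $\beta<d/2$. Theorem 5.6(b) with $1/h=\lceil N^{1/(2\beta+d)}\rceil$ matches this loss of evidence up to a factor $O(\log^5N)$.

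## 6 Conclusion

The statistic of Li et al. (2024), combined with the balanced bimodal query, is first-order optimal among all active tests, for every distribution and pool size. For regular posteriors, the optimal power can be attained without knowing the posterior exactly when $\beta>d/2$. These optimality statements are informative when the significance level is small. We have not treated a fixed level with a vanishing signal, or the second-order term when $n/N\to0$, and we report no experiments.

## A Proof of Proposition 3.1

By (2), every design satisfies

$$
\mathbb E[gD(\eta,\theta)]=I(g)+D(\mathbb E[g\eta],\theta). \tag{6}
$$

The designs form a convex, weakly compact subset of $L^2$. The left side of (6) is linear and continuous in $g$, and convex and continuous in $\theta\in(0,1)$. The minimax theorem of Sion (1958) therefore gives

$$
I_\rho=\max_g\inf_\theta\mathbb E[gD(\eta,\theta)]=\inf_\theta\max_g\mathbb E[gD(\eta,\theta)].
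$$

The last maximum is convex in $\theta$ and at least $D(\mathbb E\eta,\theta)$, which diverges at both endpoints. So the infimum is attained, and there is a saddle point $(g_\rho,\theta_\rho)$. By (6), $\theta_\rho=\mathbb E[g_\rho\eta]$.

For every design,

$$
\mathbb E[gD(\eta,\theta)]=\lambda+\mathbb E[g(D(\eta,\theta)-\lambda)]\le\Psi(\theta,\lambda).
$$

Equality holds exactly when $g=1/\rho$ on $\{D>\lambda\}$ and $g=0$ on $\{D<\lambda\}$. Taking $g=g_\rho$ proves the inequality in (4).

Choose $\lambda_\rho\ge0$ with $P(D(\eta,\theta_\rho)>\lambda_\rho)\le\rho\le P(D(\eta,\theta_\rho)\ge\lambda_\rho)$. Some design attains equality at $(\theta_\rho,\lambda_\rho)$, so the maximizer $g_\rho$ does too. This proves the equality in (4).

If $\lambda_\rho=0$, take $a_\rho=b_\rho=\theta_\rho$. Otherwise $g_\rho$ is supported on $\{D\ge\lambda_\rho\}$ and gives $\eta$ the mean $\theta_\rho$, so it has mass on both sides of $\theta_\rho$. Hence $D(\cdot,\theta_\rho)=\lambda_\rho$ has one root on each side. These are $a_\rho$ and $b_\rho$. ∎

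To identify $I_0$, let $a,b$ be the essential extremes of $\eta$ and let $\theta=\theta^\circ(a,b)$. By (6), $I(g)\le D(a,\theta)$ for every design. Bounded designs concentrated near $a$ and $b$, with the weights that average $a$ and $b$ to $\theta$, approach this value.

## B Proof of Theorem 5.3 and Its Preliminaries

### B.1 Three preliminary facts

The first fact is deterministic. It says that, at every time, the values $x_t$ satisfy the optimality conditions of Proposition 3.1 up to a single term.

**Lemma B.1 (Balance).** *For every $n\le N$ there are $a\le a_n$ and $b\ge b_n$ with the following properties. Among the first $n$ queries, every low one has $x_t\le a$ and every high one has $x_t\ge b$. Moreover,*

$$
X_n=(n-1)\theta^\circ(a,b)+z\qquad\text{for some }z\in[a,b].
$$

*Proof.* Intervals shrink and points are only removed, so $a_t$ is nondecreasing and $b_t$ is nonincreasing.

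Suppose query $n$ is high. Then

$$
X_n\le(n-1)\theta^\circ(a_n,b_n)+b_n .
$$

Let $t$ be the last low query. We have $X_{t-1}>(t-1)\theta^\circ(a_t,b_t)\ge(t-1)\theta^\circ(a_t,b_n)$ and $x_t=a_t$. Every later value is at least $b_n\ge\theta^\circ(a_t,b_n)$. Therefore

$$
X_n\ge(n-1)\theta^\circ(a_t,b_n)+a_t .
$$

If there was no low query, this holds with $t=n$, since $X_n\ge nb_n$. The continuous function $(a,z)\mapsto(n-1)\theta^\circ(a,b_n)+z$ thus takes the value $X_n$ on the connected set $\{a_t\le a\le a_n,\ a\le z\le b_n\}$. Take such an $a$, and $b=b_n$.

Suppose instead that query $n$ is low. Let $t$ be the last high query, which exists because the first query is high. The same argument gives

$$
(n-1)\theta^\circ(a_n,b_n)+a_n\le X_n\le(n-1)\theta^\circ(a_n,b_t)+b_t .
$$

Take $a=a_n$ and a suitable $b\in[b_n,b_t]$. In both cases, monotonicity of $a_t$ and $b_t$ gives the claims about the $x_t$. ∎

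The second fact bounds the cost of prediction. Put $\chi_t=(\eta_{i_t}-q_t)^2/(q_t(1-q_t))$. The ratio $P_{\eta_{i_t}}(Z_{i_t})/P_{q_t}(Z_{i_t})$ has conditional mean $1+\chi_t\le e^{\chi_t}$. By Markov's inequality, with probability at least $1-e^{-y}$,

$$
\sum_{t\le n}\log\frac{P_{\eta_{i_t}}(Z_{i_t})}{P_{q_t}(Z_{i_t})}\le\sum_{t\le n}\chi_t+y. \tag{7}
$$

The third is the usual change of measure. Let $\mathcal L$ be the likelihood ratio of the analyst's observations under a law $P$ relative to some null distribution. Splitting on the value of $\mathcal L$ shows that a level-$\alpha$ test satisfies

$$
P(\text{reject})\le e^{-y}+P\big(\log\mathcal L>\log(1/\alpha)-y\big). \tag{8}
$$

For the null with the same feature law and class prior $\theta$, the pool and the query rule cancel from $\mathcal L$. Then $\log\mathcal L=\sum_{i\in A_n}\log(P_{\eta_i}(Z_i)/P_\theta(Z_i))$.

### B.2 Proof of part (a)

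For $y\in[0,1]^N$ and a set $B$ of $n$ indices, let $\bar y_B$ be the mean of $y$ over $B$. By (2), for every $\theta\in(0,1)$,

$$
J(B;y):=nH(\bar y_B)-\sum_{i\in B}H(y_i)=\sum_{i\in B}D(y_i,\theta)-nD(\bar y_B,\theta). \tag{9}
$$

**The queried set is nearly the best subset.** Work on $\mathcal C_n$. Put $y_{i_t}=x_t$ for $t\le n$, and $y_i=\eta_i$ for $i\notin A_n$. Take $a,b,z$ from Lemma B.1, and set $\theta=\theta^\circ(a,b)$.

The queried $y_i$ lie outside $(a,b)$, and the others lie in $[a,b]$. So $A_n$ maximizes $\sum_{i\in B}D(y_i,\theta)$ over sets of size $n$. By convexity, $nD(X_n/n,\theta)\le D(z,\theta)\le\log2$. Hence (9) gives $J(A_n;y)\ge\max_BJ(B;y)-1$.

Since $\|y-\eta\|_1\le n\bar r_n$, inequality (3) and Jensen's inequality give $|J(B;y)-J(B;\eta)|\le2n\omega(\bar r_n)$ for every $B$. Therefore

$$
J(A_n;\eta)\ge\max_BJ(B;\eta)-4n\omega(\bar r_n)-1. \tag{10}
$$

**The pool contains a good subset.** Let $g$ be an optimal design; under $H_0$ any design will do. Keep each index $i$ independently with probability $\rho g(S_i)$.

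For each $f\in\{1,\eta,H(\eta)\}$, the sum of $f$ over the kept indices is a sum of independent $[0,1]$-valued terms. It has mean $n\mathbb E[gf]$ and variance at most $n$. By Bernstein's inequality, all three sums are within $2nu$ of their means, except with probability $6e^{-nu^2}$. Adding or deleting at most $2nu$ indices then gives a set of size $n$. Thus

$$
\max_BJ(B;\eta)\ge n\big(I_\rho-\omega(4u)-4u\big)\ge n\big(I_\rho-8\omega(u)\big). \tag{11}
$$

**The labels realize this information.** Put $Y_t=-\log P_{\eta_{i_t}}(Z_{i_t})\ge0$. Then

$$
-\log W_n=nH(\hat\theta_n)-\sum_tY_t-\sum_t\log\frac{P_{\eta_{i_t}}(Z_{i_t})}{P_{q_t}(Z_{i_t})}. \tag{12}
$$

We bound the three terms.

- By the Azuma–Hoeffding inequality, $|\hat\theta_n-\bar\eta_{A_n}|\le u$ except with probability $2e^{-2nu^2}$.
- Conditionally on the past, $\mathbb E[Y_t^2e^{Y_t/2}]\le2\sup_{0<x\le1}\sqrt x\log^2x<5$. Hence $\mathbb Ee^{uY_t}\le\exp(uH(\eta_{i_t})+2.5u^2)$. It follows that $\sum_tY_t\le\sum_tH(\eta_{i_t})+3.5nu$ except with probability $e^{-nu^2}$.
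- On $\mathcal C_n$ we have $|\eta_{i_t}-q_t|\le r_t/2$ and $q_t(1-q_t)\ge r_t/4$, so $\chi_t\le r_t$. By (7), the last sum in (12) is at most $n\bar r_n+nu^2$ except with probability $e^{-nu^2}$.

Together these give $-\overline W_n\ge J(A_n;\eta)/n-5\omega(u)-\omega(\bar r_n)$. Combining this with (10) and (11) proves (a). ∎

### B.3 Proof of part (b)

The algorithm uses only cell memberships and labels. Their joint law is unchanged if $\eta$ is replaced by $\eta_{\mathcal P}$, so we make this replacement.

Each cell is read in index order, and its labels are i.i.d. given the memberships. Hoeffding's inequality gives $P(\mathcal C_n^c)\le K\sum_j\delta/(Kj^2)\le2\delta$. If cell $k$ receives $n_k$ queries, then on $\mathcal C_n$,

$$
\sum_tr_t\le K+\sum_k\sum_{1\le j<n_k}\sqrt{2\log(2Kn^2/\delta)/j}\le K+\sqrt{8Kn\log(2Kn^2/\delta)} .
$$

Now apply part (a). ∎

### B.4 Proof of part (c)

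Write $\theta=\theta_\rho$, $\lambda=\lambda_\rho$, $D_i=D(\eta_i,\theta)$ and $\ell_i=\log(P_{\eta_i}(Z_i)/P_\theta(Z_i))$. For every scheme,

$$
\sum_{i\in A_n}\ell_i\le n\lambda+\sum_{i\le N}(D_i-\lambda)_++\sum_{t\le n}(\ell_{i_t}-D_{i_t}). \tag{13}
$$

The last sum is a martingale, so the right side has mean $nI_\rho$ by (4).

Put $\nu=-\log\min(\theta,1-\theta)\ge\log2$. Since $D_i\le\nu$ and $P(D_i>\lambda)\le\rho$, the first sum on the right has variance at most $n\nu^2$. The conditional standard deviation of $\ell_i$ is zero if $\eta_i\in\{0,1\}$. Otherwise it is

$$
\sqrt{\eta_i(1-\eta_i)}\,|H'(\eta_i)-H'(\theta)|\le1+\nu/2\le2\nu .
$$

So the right side of (13) has variance at most $9n\nu^2$.

Finally, $I_1\le I_\rho\le H(\theta)\le2e^{-\nu/2}$, which gives $\nu\le2\log(2/I_1)$. Apply (8) with $y=x/2$, followed by Chebyshev's inequality. ∎

## C Proof of Theorem 5.2

The partitions $\mathcal P_m$ are nested and generate the Borel sets. By martingale convergence, $\Delta_m=\mathbb E|\eta-\eta_{\mathcal P_m}|\to0$.

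Fix $\rho_0\in(0,1]$. For $\rho\ge\rho_0$, inequality (3) gives $I_\rho-I_\rho^{\mathcal P_m}\le2\omega(\Delta_m/\rho_0)$. For smaller $\rho$, use $I_\rho\le I_0$ and $I_\rho^{\mathcal P_m}\ge I_{\rho_0}^{\mathcal P_m}$. Thus

$$
\sup_{0<\rho\le1}\big(I_\rho-I_\rho^{\mathcal P_m}\big)\le I_0-I_{\rho_0}+2\omega(\Delta_m/\rho_0).
$$

The right side vanishes on letting $m\to\infty$ and then $\rho_0\to0$.

For $n\ge m$ we have $K\le\sqrt n$ and $1/\delta\le n$. So the quantity $r$ in Theorem 5.3(b) tends to zero, uniformly in $n\ge m$. That result with $u=n^{-1/4}$ shows that $P(-\overline W_n<I_{n/N}-\varepsilon)\to0$ uniformly.

For the other tail, rejecting when $W_n\le\alpha'=e^{-n(I_{n/N}+\varepsilon)}$ is a level-$\alpha'$ test by Theorem 5.1. Apply Theorem 5.3(c) with $x=n\varepsilon$.

In (a), $I_{n/N}\le\log2$ forces $n\ge\lceil\log(1/\alpha)\rceil$, so the uniform convergence applies. In (b), $x=\log(1/\alpha)-nI_{n/N}$ satisfies $x\ge n\varepsilon$ and $x\ge\frac{\varepsilon}{1+\varepsilon}\log(1/\alpha)\to\infty$. Hence $n/x^2\le1/(\varepsilon x)\to0$, and Theorem 5.3(c) finishes the proof. ∎

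## D Proof of Theorem 5.6 and Corollary 5.7

Constants $c,C>0$ depend only on $d,\beta,\kappa,\rho,p$. The symbols $O_P$ and $o_P$ are uniform in the sense of Section 5.5. Write $\theta=\theta_\rho$, $\lambda=\lambda_\rho$, $A=A_n$ and $\gamma=\min(\beta,1)$.

### D.1 Preliminaries

The mean $\theta$ lies in $[\kappa,1-\kappa]$. The law of $\eta(S)$ has no atom at either threshold, so $P(a_\rho\le\eta\le b_\rho)=1-\rho$. The density bound then gives $b_\rho-a_\rho\ge\kappa(1-\rho)$. Since

$$
2(x-\theta)^2\le D(x,\theta)\le C(x-\theta)^2,
$$

it follows that $\lambda$, $\theta-a_\rho$ and $b_\rho-\theta$ are all at least $c$. In particular, $\mathrm{Var}(\ell\mid S)\ge c$ on the support of $g_\rho$, and $c\le V_\rho\le C$.

Convexity of $D(\cdot,\theta)$, followed by the density bound, gives

$$
|D(x,\theta)-\lambda|\ge\lambda\,\mathrm{dist}(x,\{a_\rho,b_\rho\}),\qquad P\big(|D(\eta,\theta)-\lambda|\le u\big)\le Cu . \tag{14}
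$$

The next lemma compares an adaptively chosen sum with an i.i.d. sum.

**Lemma D.1.** *Let $\ell_i=\ell(S_i,Z_i)$ for any function $\ell$ bounded by $C$, and let $\mu_i=\mathbb E[\ell_i\mid S_i]$. Suppose $P(|\mu_i-\lambda|\le u)\le Cu$ for all $u>0$. Put*

$$
T=\{i:\mu_i>\lambda\},\qquad \Lambda=n\lambda+\sum_{i\in T}(\ell_i-\lambda),\qquad \Gamma=\sum_{i\in A\triangle T}|\mu_i-\lambda| .
$$

*Then, for every query scheme,*

$$
-2\Gamma-O_P(N^{1/3})\le\sum_{i\in A}\ell_i-\Lambda\le O_P(N^{1/3}).
$$

*Proof.* After step $n$, reveal the remaining labels in index order. The coefficients

$$
\pi_t=\mathbf 1\{t\le n,\ i_t\notin T\}-\mathbf 1\{t>n,\ i_t\in T\}
$$

are predictable, and $\sum_t\pi_t^2=|A\triangle T|$. We have

$$
\sum_{i\in A}\ell_i-\Lambda=E-\Gamma,\qquad E=\sum_{t\le N}\pi_t(\ell_{i_t}-\mu_{i_t}).
$$

By Hoeffding's lemma, $\exp(\pm uE-Cu^2|A\triangle T|)$ has mean at most one for each fixed $u>0$. Hence $|E|\le Cu|A\triangle T|+O_P(1/u)$. Also,

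$$
Cu|A\triangle T|\le\Gamma+Cu\,\#\{i:|\mu_i-\lambda|\le Cu\}=\Gamma+O_P(Nu^2).
$$

Taking $u=N^{-1/3}$ gives $|E|\le\Gamma+O_P(N^{1/3})$. ∎

### D.2 Proof of part (a)

By (14), Lemma D.1 applies to the $\ell$ of Section 5.5, for which $\mu_i=D(\eta_i,\theta)$. The variables $(\ell_i-\lambda)\mathbf 1\{i\in T\}$ are bounded and i.i.d. Their mean is $\rho(I_\rho-\lambda)$ and their second moment is $\rho\,(\mathrm{Var}_{g_\rho}(\ell)+(I_\rho-\lambda)^2)$.

So $\Lambda$ has mean $M_n$ and variance $\rho NV_\rho$. By the Berry–Esseen theorem, uniformly in $x$,

$$
P\big(\Lambda\ge\log(1/\alpha)+x\big)=\Pi(x)+o(1). \tag{15}
$$

Shifting $x$ by $o(\sqrt N)$ changes $\Pi(x)$ by $o(1)$. Part (a) now follows from (8) with $y=N^{1/3}$ and the upper bound of Lemma D.1. ∎

### D.3 Proof of part (b)

**Step 1: The intervals.** With probability $1-o(1)$, every cell $R$ has the following two properties.

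1. $R^+$ contains at most $CNh^d$ pool points.
2. Every cube $R'\subset R^+$ of side $\kappa h$ satisfies $\sum_{S_i\in R'}\phi(S_i)\phi(S_i)^\top\succeq cNh^d\,\mathrm{Id}$.

For the second, note that $R'$ contains a cube of the grid of side $h/\lceil2/\kappa\rceil$. The expected matrix for such a grid cube is at least $cNh^d\,\mathrm{Id}$, because a nonzero polynomial cannot vanish on a cube and there are boundedly many positions relative to $R$. Since $Nh^d\ge\log^5N$, both properties follow from Bernstein's inequality, applied entrywise, and a union bound.

We use Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011) in the following form. Let $\phi_t$ be predictable vectors, and let $G_t=\mathrm{Id}+\sum_{j\le t}\phi_j\phi_j^\top$. Let $\zeta_t$ be conditionally $\frac12$-sub-Gaussian martingale differences. With probability at least $1-\delta$, for all $t$,

$$
\Big\|\sum_{j\le t}\phi_j\zeta_j\Big\|^2_{G_t^{-1}}\le\frac12\log\frac{\sqrt{\det G_t}}{\delta}.
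$$

In addition, always,

$$
\sum_{j\le t}\min\big(1,\|\phi_j\|^2_{G_{j-1}^{-1}}\big)\le2\log\det G_t .
$$

Apply these to each cell, with $\delta=N^{-2}$, $\zeta_t=Z_{i_t}-\eta_{i_t}$ and $\phi_t=\phi(S_{i_t})\mathbf 1\{S_{i_t}\in R^+\}$. There are at most $N$ cells, and $\log\det G_t\le C\log N$.

By Taylor's theorem, $\eta=\phi^\top\vartheta+\varrho$ on $R^+$, with $\|\vartheta\|\le C$ and $|\varrho|\le Ch^\beta$. The error of the interval's center at $s\in R$ is

$$
\phi(s)^\top G^{-1}\Big(\sum_j\phi(S_j)(Z_j-\eta_j)+\sum_j\phi(S_j)\varrho(S_j)-\vartheta\Big)-\varrho(s).
$$

In the $G^{-1}$-norm, the first vector in parentheses is at most $C\sqrt{\log N}$. The second is at most $(\sum_j\varrho(S_j)^2)^{1/2}\le C(Nh^{2\beta+d})^{1/2}\le C$, and the third is at most $C$. Since $\|\phi(s)\|\ge1$ and $G\preceq CNh^d\,\mathrm{Id}$, we also have

$$
|\varrho(s)|\le C(Nh^d)^{-1/2}\le C\|\phi(s)\|_{G^{-1}} .
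$$

The error is therefore at most $C\sqrt{\log N}\,\|\phi(s)\|_{G^{-1}}$, and $\mathcal C_n$ has probability $1-o(1)$. We work on these events from now on.

Because $r_t\le\min(1,\,2\log N\,\|\phi(S_{i_t})\|_{G^{-1}})$, the second cited bound gives

$$
\sum_{t\le n:\,S_{i_t}\in R}r_t^2\le C\log^3N,\qquad \sum_{t\le n}r_t^2\le Ch^{-d}\log^3N=o(N). \tag{16}
$$

In particular, $\bar r_n=o(1)$.

**Step 2: An identity.** Take $a,b$ from Lemma B.1. Put $\tilde\theta=\theta^\circ(a,b)$ and $\tilde\lambda=D(a,\tilde\theta)$. The lemma gives $|\bar\eta_A-\tilde\theta|\le\bar r_n+1/n$. Hence $\tilde\theta\in[\kappa/2,1-\kappa/2]$ for large $N$, and by (16),

$$
nD(\bar\eta_A,\tilde\theta)\le Ch^{-d}\log^3N. \tag{17}
$$

Let $f(x)=(D(x,\theta)-\lambda)_+$ and $\tilde f(x)=(D(x,\tilde\theta)-\tilde\lambda)_+$. Set $\tilde\Gamma=\sum_{i\in A}(\tilde\lambda-D(\eta_i,\tilde\theta))_+$. Unqueried points have $\eta_i\in[a,b]$, so $\tilde f(\eta_i)=0$ for them. Using (9) at $\theta$ and at $\tilde\theta$,

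$$
J(A;\eta)=n\lambda+\sum_{i\le N}f(\eta_i)-\Gamma-nD(\bar\eta_A,\theta)
=n\tilde\lambda+\sum_{i\le N}\tilde f(\eta_i)-\tilde\Gamma-nD(\bar\eta_A,\tilde\theta).
$$

Let $F$ and $F_N$ be the true and empirical distribution functions of $\eta(S)$. Rearranging gives

$$
\Gamma+nD(\bar\eta_A,\theta)+\rho N\big(\Psi(\tilde\theta,\tilde\lambda)-I_\rho\big)=\tilde\Gamma+nD(\bar\eta_A,\tilde\theta)+\Xi, \tag{18}
$$

where

$$
\Xi=(n-\rho N)(\lambda-\tilde\lambda)+N\int(f-\tilde f)\,d(F_N-F).
$$

All three terms on the left of (18) are nonnegative, by (4).

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|F_N-F\|_\infty=O_P(N^{-1/2})$. Almost everywhere, $f'(x)=(H'(\theta)-H'(x))\mathbf 1\{x\notin[a_\rho,b_\rho]\}$, and likewise for $\tilde f$. Integration by parts on $[\kappa,1-\kappa]$ therefore yields

$$
|\Xi|\le O_P(\sqrt N)\big(|\tilde\lambda-\lambda|+|\tilde\theta-\theta|+|a-a_\rho|+|b-b_\rho|\big). \tag{19}
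$$

Define $e_t=(b-\eta_{i_t})_+$ for a high query and $e_t=(\eta_{i_t}-a)_+$ for a low query. By Lemma B.1, $e_t\le r_t$. Chords of $H$ with one endpoint in $[\kappa,1-\kappa]$ have bounded slope. Since $\tilde\lambda=D(a,\tilde\theta)=D(b,\tilde\theta)$, formula (2) gives

$$
\tilde\Gamma\le C\sum_te_t . \tag{20}
$$

**Step 3: The thresholds converge.** By (16), (17), (19) and (20), the right side of (18) is $o_P(N)$. So $\Psi(\tilde\theta,\tilde\lambda)=I_\rho+o_P(1)$, and (4) gives $\tilde\theta=\theta+o_P(1)$. As $\Psi$ is Lipschitz in its first argument on $[\kappa/2,1-\kappa/2]$,

$$
\Psi(\theta,\tilde\lambda)-\Psi(\theta,\lambda)=o_P(1).
$$

The function $s\mapsto D(\eta(s),\theta)$ is $\gamma$-Hölder. It exceeds $\lambda$ with probability $\rho$, so by (14) it takes values above $\lambda+c$ and below $\lambda-c$. For small $u$, it therefore takes both values $\lambda\pm u/2$. Considering small cubes around such points shows that each of $(\lambda-u,\lambda)$ and $(\lambda,\lambda+u)$ has probability at least $cu^{d/\gamma}$.

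The right derivative of $y\mapsto\rho\Psi(\theta,y)$ is $\rho-P(D(\eta,\theta)>y)$, which vanishes at $\lambda$. Hence $|\tilde\lambda-\lambda|\ge2u$ forces $\Psi(\theta,\tilde\lambda)-\Psi(\theta,\lambda)\ge cu^{1+d/\gamma}$. We conclude that $\tilde\lambda=\lambda+o_P(1)$.

Both $D(a,\theta)$ and $D(b,\theta)$ are now $\lambda+o_P(1)$. Since $a<\tilde\theta<b$, the first bound in (14) gives $a=a_\rho+o_P(1)$ and $b=b_\rho+o_P(1)$. By (19), $\Xi=o_P(\sqrt N)$.

**Step 4: Few queries are wasted.** We show that

$$
\sum_te_t=O_P(h^{-d}\log^4N). \tag{21}
$$

We treat high queries; low queries are symmetric. By Step 3 we may assume $|b-b_\rho|\le\kappa/4$. Then $P(|\eta-b|\le u)\le Cu$ for all $u>0$, where the probability is over an independent feature.

For a high query with $e_t>0$, put $v_t=b_t-\eta_{i_t}$, so that $e_t\le v_t\le r_t$. Let $\epsilon=(Nh^d)^{-1/2}\log N$.

*Queries with $v_t<\kappa h^\gamma$.* We claim that $v_t\le C\epsilon$. If $\beta\le1$, this follows from $h^\beta\le(Nh^d)^{-1/2}$.

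If $\beta>1$, then $|\eta_{i_t}-b_\rho|\le\kappa$ and $h\le\kappa$ for large $N$. Let $R$ be the cell of $S_{i_t}$. Assumption 5.5 gives a cube of side $\kappa h$ in $R^+$ on which $\eta\ge\eta_{i_t}+\kappa h>b_t$. Every point still unqueried at step $t$ has posterior at most $b_t$. So all pool points in that cube have already been queried. Property 2 of Step 1 gives $G\succeq cNh^d\,\mathrm{Id}$, and hence $v_t\le r_t\le C\epsilon$.

These queries thus have $\eta_{i_t}\in[b-C\epsilon,b]$. The pool has at most $CN\epsilon+2N\|F_N-F\|_\infty=O_P(N\epsilon)$ such points. Their total contribution is $O_P(N\epsilon^2)=O_P(h^{-d}\log^2N)$.

*Queries with $u\le v_t<2u$, where $u=2^j\kappa h^\gamma\le1$ and $j\ge0$.* On the whole cell of such a query, $|\eta-b|\le Cu$. Each cell has probability at least $\kappa h^d$, so there are at most $Cuh^{-d}$ such cells. By (16), each contains at most $Cu^{-2}\log^3N$ of these queries, and each query contributes at most $2u$. The total is at most $Ch^{-d}\log^3N$ for each of the $O(\log N)$ values of $j$. This proves (21).

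**Step 5: The statistic.** Substituting (17), (20), (21) and the bound on $\Xi$ into (18),

$$
\Gamma+nD(\bar\eta_A,\theta)=O_P(h^{-d}\log^4N)+o_P(\sqrt N).
$$

From (5),

$$
-\log W_n=\sum_{i\in A}\ell_i-nD(\hat\theta_n,\theta)-\sum_t\log\frac{P_{\eta_{i_t}}(Z_{i_t})}{P_{q_t}(Z_{i_t})}.
$$

The martingale $n(\hat\theta_n-\bar\eta_A)$ has variance at most $n/4$. So

$$
nD(\hat\theta_n,\theta)\le Cn(\hat\theta_n-\theta)^2\le O_P(1)+CnD(\bar\eta_A,\theta).
$$

On $\mathcal C_n$ we have $q_t\in[\kappa/2,1-\kappa/2]$, so $\chi_t\le Cr_t^2$. By (7) and (16), the last sum is at most $O_P(h^{-d}\log^3N)$. The lower bound of Lemma D.1 now gives

$$
-\log W_n\ge\Lambda-O_P(h^{-d}\log^4N)-o_P(\sqrt N).
$$

The power is at least $P(W_n\le\alpha)$, so (15) completes the proof. ∎

### D.4 Proof of Corollary 5.7

Replace $\beta$ by $\min(\beta,\lfloor d/2\rfloor+1)$, decreasing $\kappa$ if necessary. The new exponent still exceeds $d/2$, and $p\ge\lceil\beta\rceil-1$. For the stated $h$ we have $Nh^{2\beta+d}\to0$, $Nh^d\ge\log^5N$ eventually, and $h^{-d}\log^5N=o(\sqrt N)$. The two bounds of Theorem 5.6 therefore agree up to $o(1)$.

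For the stopping time, take $n=\lfloor\rho N+x\sqrt N\rfloor$. Then $P(\tau\le n)$ is the power with budget $n$, and $\Pi(0)\to\Phi(\lambda_\rho x/\sqrt{\rho V_\rho})$. ∎

## E Proof of Theorem 5.8

**The family.** Let $S$ be uniform on $[0,1]^d$. Choose a smooth function $\varphi$ with $\varphi(1-x)=1-\varphi(x)$, with $\varphi=3/4$ on $[1-\rho/4,1]$, and with $\varphi'>0$ on $(\rho/4,1-\rho/4)$. Put $\eta^0(s)=\varphi(s_1)$.

Let $k=\lceil N^{1/(2\beta+d)}\rceil$, and split $\Omega=[1-\rho/4,1]^d$ into $k^d$ equal cubes. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, that changes sign under $s_1\mapsto1-s_1$. Let $\psi_j$ be $k^{-\beta}$ times its rescaled copy on cube $j$. For $\sigma\in\{\pm1\}^{k^d}$, put

$$
\eta^\sigma=\eta^0+\sum_j\sigma_j\psi_j,\qquad v=\frac{16}{3}\int\psi_j^2 .
$$

After multiplying $\psi$ by a small constant, $c\le Nv\le1/4$.

Put $b=\varphi(1-\rho/2)$ and $\lambda=D(b,1/2)$. The design $g=\rho^{-1}\mathbf 1\{|s_1-1/2|>(1-\rho)/2\}$ satisfies $\mathbb E[g\eta^\sigma]=1/2$. For large $N$, it is positive exactly where $D(\eta^\sigma,1/2)>\lambda$. So $I(g)=\Psi(1/2,\lambda)$, and (4) shows that $g$ is optimal with $\theta_\rho=1/2$. The remaining parameters are $\lambda_\rho=\lambda$ and $(a_\rho,b_\rho)=(1-b,b)$. The same holds for $\eta^0$.

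The Hölder norms of the $\eta^\sigma$ are bounded uniformly in $N$ and $\sigma$. Near both thresholds, $\eta^\sigma=\eta^0$ and $\varphi'\ge c$. Hence Assumptions 5.4 and 5.5 hold with a common $\kappa$.

By the symmetry of $\psi$, the law of $\eta^\sigma(S)$ does not depend on $\sigma$. Neither, then, do $M_n$, $V_\rho$ and $\Pi$. Let $M_n^0$ and $V_\rho^0$ be the values for $\eta^0$. We have $V_\rho\to V_\rho^0$. The bumps have mean zero, so (2) and Pinsker's inequality give

$$
M_n-M_n^0=N\int_\Omega D(\eta^\sigma,3/4)\ge2Nk^d\int\psi_j^2=\tfrac38k^dNv. \tag{22}
$$

**Most of this extra information cannot be collected.** Let $\bar P$ be the law obtained by drawing $\sigma$ uniformly, and let $P^0$ be the law under $\eta^0$. Let $\bar L$ be the likelihood ratio of the analyst's observations under $\bar P$ relative to $P^0$.

This ratio is a conditional expectation of the ratio for the fully labeled pool. So, with $\sigma,\sigma'$ independent and uniform,

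$$
\mathbb E_{\bar P}\bar L=\mathbb E_{P^0}\bar L^2\le\mathbb E\Big(1+v\sum_j\sigma_j\sigma_j'\Big)^N\le\cosh(Nv)^{k^d}\le\exp\big(k^dNv/8\big).
$$

The last step uses $\cosh x\le e^{x^2/2}$ and $Nv\le1/4$. By Markov's inequality, $\log\bar L\le k^dNv/8+O_P(1)$ under $\bar P$.

Put $\ell_i^0=\log(2P_{\eta^0(S_i)}(Z_i))$. The log-likelihood ratio of $\bar P$ relative to the null $\eta\equiv1/2$ is

$$
\log\bar L+\sum_{i\in A_n}\ell_i^0 .
$$

Under $\eta^\sigma$, the conditional mean of $\ell_i^0$ is $D(\eta^0(S_i),1/2)$ off $\Omega$. On $\Omega$ it is $D(3/4,1/2)+o(1)\ge\lambda+c$. Lemma D.1 therefore applies uniformly in $\sigma$, with $T=\{i:g(S_i)>0\}$. It gives

$$
\sum_{i\in A_n}\ell_i^0\le\Lambda^0+O_P(N^{1/3}),\qquad \Lambda^0=n\lambda+\sum_{i\in T}(\ell_i^0-\lambda).
$$

The variable $\Lambda^0$ is a function of the pairs $(\eta^0(S_i),Z_i)$. The bumps do not change the law of these pairs, because they have mean zero and $\eta^0$ is constant on $\Omega$. So $\Lambda^0$ has the same law under $\bar P$ as under $P^0$.

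Apply (8) with $y=N^{1/3}$, then (15) for $\eta^0$, and finally (22):

$$
\bar P(\text{reject})\le\Phi\left(\frac{M_n^0+k^dNv/8-\log(1/\alpha)}{\sqrt{nV_\rho^0}}\right)+o(1)\le\Pi\big(k^dNv/4\big)+o(1).
$$

The power against some $\eta^\sigma$ is at most this average, and $k^dNv/4\ge cN^{d/(2\beta+d)}$. ∎
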